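# The Price of Radial Interpolators in Multi-Modal Nonlinear Embeddings: Sharp Bounds and an Optimal Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for supervised multi-modal embeddings require a between-class margin that is large relative to the Lipschitz constant of the interpolator. The algorithms built on these bounds interpolate with radial functions centered at the training samples. We determine, up to logarithmic factors, how much of the best margin-to-Lipschitz ratio this choice loses on $N$ samples in the worst case. When the margin is measured between the convex hulls of the classes, as cross-modal alignment requires, the loss is $\sqrt N$ for the best Gaussian kernel and $2^{\sqrt{\log_2N}}$ for arbitrary radial functions. When it is measured between pairs of samples, in an embedding of logarithmic dimension, the losses are $N^{1/4}$ and $2^{\sqrt{(\log_2N)/2}}$. The lower bounds for radial functions allow every center its own data-dependent profile, yet an explicit positive definite kernel attains them. For data in $\mathbb R^n$, the loss can be $2^{\Omega(\sqrt n)}$.

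## I. INTRODUCTION

A nonlinear embedding is computed on training samples and reaches new data only through an interpolator. Kaya and Vural [1] analyze this step for data observed in several modalities. Their bounds apply when the modalities are aligned and the margin between classes is large compared with $L\delta$. Here $L$ is the Lipschitz constant of the interpolators and $\delta$ is the resolution at which the classes are sampled. Their algorithm, MNSE, therefore optimizes the embedding together with a Gaussian radial basis function (RBF) interpolator centered at the samples.

The analysis admits every Lipschitz interpolator, while the algorithm searches a much smaller family. If the classes are at distance $\Delta$ from each other, unrestricted interpolators achieve a margin-to-Lipschitz ratio of exactly $\Delta$. One might hope to approach this value by improving the optimizer, the estimate of $L$, or the kernel.

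In this paper, we determine how far such improvements can go. The table gives the worst-case factor by which the best ratio falls short of $\Delta$. Logarithms are in base 2, and each entry is sharp up to a power of $\log N$.

| Interpolator | Margin between convex hulls, any embedding dimension | Margin between samples, embedding dimension $\lceil2\log N\rceil$ |
|---|---|---|
| Gaussian, best scale | $N^{1/2}$ | $N^{1/4}$ |
| Arbitrary radial functions | $2^{\sqrt{\log N}}$ | $2^{\sqrt{(\log N)/2}}$ |

Our first contribution is the lower bounds. They show that every radial model loses more than any power of $\log N$. With one modality, a very large embedding dimension removes the pairwise loss. With aligned modalities this does not help, because the conditions of [1] force a margin between convex hulls.

Our second contribution is a kernel that attains the bounds. It is a mixture of $O(\sqrt{\log N})$ Gaussians, and it reduces the polynomial loss of a single Gaussian to $N^{o(1)}$.

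Section II discusses earlier work. Section III presents the lower bounds and Section IV the matching constructions. Section V concludes, and the proofs are collected in the Appendix.

## II. RELATED WORK

The ratio of margin to Lipschitz constant was studied for classification in metric spaces by von Luxburg and Bousquet [4]. Vural and Guillemot [2] based their analysis of supervised embeddings on it, with both notions of margin used here. Örnek and Vural [3] turned that analysis into an algorithm through an upper estimate of the Lipschitz constant of Gaussian interpolators, and [1] treats several modalities. The bounds in [1]–[3] are sufficient conditions. They do not determine which ratios radial interpolators can achieve.

Lower bounds on Lipschitz constants are known as laws of robustness [5], [6]. The closest to our work is due to Dohmatob [7]. He considers a fixed smooth dot-product kernel and $N$ random, noisily labeled points on a sphere of larger dimension. Every kernel expansion that memorizes the labels then has Lipschitz constant at least $\sqrt N$, up to logarithms. Such points are far from each other, so narrow bumps fit them with a bounded Lipschitz constant. The obstruction thus disappears once the kernel may adapt to the data. Our bounds hold after every such adaptation and involve no label noise. One step of our proofs, which bounds the gradient at the center of a simplex, exploits the same effect as [7].

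Limitations of a fixed smooth radial kernel in terms of its reproducing kernel Hilbert space (RKHS) norm appear in [8]. Upper estimates of Lipschitz constants for kernel models are given in [9], [10].

Our constructions borrow two ideas from potential theory: equilibrium measures [11], and maximum principles of Ugaheri's type, which bound a potential by its values on the support [12]. The version we prove compares two Gaussian scales and does not depend on the dimension. We also use standard entropy bounds for Gaussian processes [13], [14].

## III. LOWER BOUNDS FOR EMBEDDINGS WITH RADIAL INTERPOLATORS

### A. Notation and Setting

A training set $X=\{x_i\}$ is a finite subset of a real Hilbert space $H$, divided into $M\ge2$ classes. The class of $x_i$ is $\ell(i)$, and $\Delta$ is the smallest distance between samples of different classes. A function $f:H\to\mathbb R^d$ interpolates the embedding $y_i=f(x_i)$, so optimizing over $f$ also optimizes the embedding. As in [1], $L(f)$ is the Lipschitz constant of $f$ on all of $H$. We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$.

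**Definition 1.** A *radial interpolator* on $X$ is a function
$$f(x)=\sum_i\phi_i(\|x-x_i\|),$$
where the profiles $\phi_i:[0,\infty)\to\mathbb R^d$ are arbitrary. It is a *Gaussian interpolator* if $\phi_i(r)=C_ie^{-r^2/\sigma^2}$ for some vectors $C_i\in\mathbb R^d$ and a common $\sigma>0$.

MNSE uses Gaussian interpolators. Radial interpolators also include all other RBF kernels, combinations of kernels, and sample-dependent scales.

**Definition 2.** The *pairwise margin* $\gamma(f)$ is the smallest distance between embedded samples of different classes. The *linear margin* $\Gamma(f)$ is the smallest distance between the convex hulls of two embedded classes. The *pairwise loss* of $f$ is $\Delta L(f)/\gamma(f)$ and its *linear loss* is $\Delta L(f)/\Gamma(f)$. A loss is infinite if the margin is zero.

Since $\Gamma(f)\le\gamma(f)\le\Delta L(f)$, both losses are at least 1. Unrestricted interpolators attain 1. It suffices to send the classes to the vertices of a regular simplex of side $\Delta$ and to extend this map by Kirszbraun's theorem [15].

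### B. Theoretical Analysis of Margin and Regularity

#### 1) The Loss in One Modality

The following theorem is our main lower bound.

**Theorem 1.** *Let $N$ be sufficiently large. For each statement below there is a training set in a Euclidean space, with at most $N$ samples and two classes of equal size, on which the statement holds for every embedding dimension $d$.*

*(a) Every radial interpolator has linear loss $\gtrsim 2^{\sqrt{\log N}}/\sqrt{\log N}$.*

*(b) Every radial interpolator has pairwise loss $\gtrsim 2^{\sqrt{(\log N)/2}}/\sqrt{d\log N}$.*

*(c) Every Gaussian interpolator has linear loss $\gtrsim N^{1/2}/\log N$.*

*(d) Every Gaussian interpolator has pairwise loss $\gtrsim N^{1/4}/\sqrt{d\log N}$.*

The proof is in the Appendix, and its idea is as follows. Many samples at mutual distance $s$ have an empty center at distance about $s/\sqrt2$ from all of them. Their radial functions add up at this center, so regularity forces the average profile to be nearly constant beyond $s/\sqrt2$. The training set in (a) nests such clusters on $k$ scales with ratio $\sqrt2$. This takes about $2^{k^2/4}$ samples and limits the margin to $O(k)$ times what narrow bumps at the finest scale provide.

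Some dependence on $d$ in (b) is necessary. The functions $\|x-x_i\|^2-\|x-x_1\|^2$ are affine, so for $d\ge N-1$ a radial interpolator can project onto the affine hull of $X$, with pairwise loss 1.

The examples in Theorem 1 have ambient dimension comparable to the number of samples. At the cost of a constant in the exponent, logarithmic dimension is enough.

**Theorem 2.** *For every integer $k\ge6$ there is a two-class training set of $4^{k^2}$ samples in $\mathbb R^n$, with $n=1400k^2+2$, on which every radial interpolator has linear loss at least $(3/2)^{k/2}/14$.*

In particular, no polynomial in the ambient dimension bounds the loss.

#### 2) Consequences for Aligned Modalities

Let $x_i^{(v)}$ be the observation of sample $i$ in modality $v$, and let $y_i^{(v)}=f^{(v)}(x_i^{(v)})$, where each $f^{(v)}$ is $L$-Lipschitz and $L>0$. The classification theorem of [1] assumes the following for all modalities $u,v$:

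- (P1) $\|y_i^{(v)}-y_i^{(u)}\|\le\eta$.
- (P2) $\|y_i^{(v)}-y_j^{(v)}\|\le R_\delta$ whenever $\ell(i)=\ell(j)$ and $\|x_i^{(v)}-x_j^{(v)}\|\le2\delta$.
- (P3) $\|y_i^{(v)}-y_j^{(u)}\|>\gamma$ whenever $\ell(i)\ne\ell(j)$.

The constants must satisfy, for some $\epsilon>0$,
$$6L\delta+2\sqrt d\,\epsilon+2R_\delta+2\eta\le\gamma. \tag{1}$$
Class $m$ must also have $N_m>1/\eta_{m,\delta}$ training samples. Here $\eta_{m,\delta}$ is the least probability, in any modality, of a $\delta$-ball centered in the support of that class. We use only these hypotheses, and not the conclusion of the theorem.

Call modalities 1 and 2 *linked* if, for all samples $i,j$ of one class, some sample $l$ of that class satisfies
$$\|x_l^{(1)}-x_i^{(1)}\|\le2\delta,\qquad \|x_l^{(2)}-x_j^{(2)}\|\le2\delta.$$
Such connecting samples are already used in [1, Lemma 1]. If modality 2 is a class tag, one can take $l=i$. If the modalities are independent given the class, as in [1], a given pair has no connecting sample with probability at most $(1-\eta_{m,\delta}^2)^{N_m-2}$.

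**Proposition 1.** *If modalities 1 and 2 are linked, then (P1)–(P3) and (1) imply $\Gamma(f^{(1)})\ge6L\delta$.*

Thus a linear loss of $\kappa$ forces $\delta\le\Delta/(6\kappa)$, whatever the embedding dimension. This can raise the required sample size without bound.

**Corollary 1.** *Let $X$ be the set of Theorem 1(a), with $N$ so large that the linear loss is always at least some $\kappa\ge10$, and put $r=\Delta/\kappa$. For any integer $J\ge1$, adjoin new orthonormal directions $e'_1,\dots,e'_J$. In modality 1, let class $m$ be uniform on the points $x+re'_s$, where $x\in X$ has class $m$ and $1\le s\le J$. In modality 2, let the two classes be the points $0,\Delta\in\mathbb R$. Consider any training set with at least one sample above each $x\in X$.*

*(i) Unrestricted interpolators satisfy (P1)–(P3) and (1) with a $\delta$ for which $\eta_{m,\delta}\ge2/|X|$.*

*(ii) If $f^{(1)}$ is radial, then (P1)–(P3) and (1) imply $\eta_{m,\delta}\le1/J$.*

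## IV. PROPOSED MULTI-SCALE KERNEL

### A. Problem Formulation

We now seek interpolators that match Theorem 1 on every training set of $N$ samples. Rescale the data so that $\Delta=1$. For an integer $k\ge0$, define
$$\phi(r)=\sum_{j=0}^ka_je^{-t_jr^2},\qquad t_j=2^j\ln(4N),\qquad a_j=2^{-(k-j)(k-j-1)/4}. \tag{2}$$
This kernel is strictly positive definite, and it is a single Gaussian when $k=0$. Its weights are chosen so that
$$\sqrt{t_j}\;a_j/a_{j-1}=\sqrt{t_k},\qquad 1\le j\le k. \tag{3}$$
We will show that each Gaussian component is controlled everywhere by the values of the next wider component on the samples. By (3), all scales then contribute equally to the bound on the Lipschitz constant.

### B. Solution of the Optimization Problem

For a kernel matrix $\Phi$ specified below, let $c$ minimize
$$\tfrac12c^T\Phi c-\sum_ic_i\quad\text{subject to }c\ge0. \tag{4}$$

**Linear margin.** Take $\Phi_{ij}=\phi(\|x_i-x_j\|)$ and set
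$$f(x)=\sum_ic_i\,\phi(\|x-x_i\|)\,Pe_{\ell(i)}. \tag{5}$$
Here $e_1,\dots,e_M$ is the standard basis of $\mathbb R^M$, and $P$ is the orthogonal projection onto the vectors with coordinate sum zero. The embedding dimension is $M-1$, the value used in the experiments of [1].

**Pairwise margin.** Take $\Phi_{ij}=\phi(\|x_i-x_j\|)^2$ and $d=\lceil2\log N\rceil$. Draw independent standard Gaussian vectors $g_i\in\mathbb R^d$ and set
$$f(x)=\sum_i\sqrt{c_i}\,\phi(\|x-x_i\|)\,g_i. \tag{6}$$

**Theorem 3.** *The following hold for every training set of $N$ samples, with any number of classes.*

*(a) For $k=\lceil2\sqrt{\log N}\rceil+1$, the interpolator (5) has linear loss $\lesssim2^{\sqrt{\log N}}\log N$.*

*(b) For $k=\lceil\sqrt{2\log N}\rceil+1$, the interpolator (6) has pairwise loss $\lesssim2^{\sqrt{(\log N)/2}}\log^5N$ with probability at least $1/4$.*

*(c) For $k=0$, the interpolator (5) has linear loss $\lesssim\sqrt{N\log N}$.*

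*(d) For $k=0$, the interpolator (6) has pairwise loss $\lesssim N^{1/4}\log^5N$ with probability at least $1/4$.*

Theorems 1 and 3 establish the table in Section I. The kernel (2) depends on the data only through $N$ and $\Delta$. In the worst case, learning a separate profile for every center therefore gains only logarithmic factors.

### C. Complexity Analysis

Given the pairwise distances, forming $\Phi$ takes $O(N^2\sqrt{\log N})$ operations. Problem (4) is a single convex quadratic program in $N$ variables, and no search over kernel scales is needed.

## V. CONCLUSION

We have determined, up to logarithmic factors, the worst-case trade-off between margin and regularity for Gaussian and for general radial interpolators. A better kernel can reduce the linear loss of the model in [1] from $\sqrt N$ to $2^{\sqrt{\log N}}$, and no radial model centered at the samples can go further.

Two limits of these results should be noted. First, the lower bounds concern the global Lipschitz constant used in [1], [3]. They do not bound the classification error itself, or the Lipschitz constant on the class supports used in [2]. Second, Theorem 3 does not guarantee small values of $\eta$ and $R_\delta$. For the full condition (1) we have therefore proved the lower bounds only, and their sharpness remains open.

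## APPENDIX

Two reductions to scalar interpolators are used below. Both preserve the radial and the Gaussian form.

**(R1)** If two embedded classes have linear margin $\Gamma>0$, there is a unit vector $\omega$ such that the values of $\langle\omega,f\rangle$ on one class exceed those on the other by at least $\Gamma$. Also, $L(\langle\omega,f\rangle)\le L(f)$.

**(R2)** For a standard Gaussian vector $g\in\mathbb R^d$, we have $\mathbb E|\langle g,y\rangle|=\sqrt{2/\pi}\,\|y\|$ and $\mathbb E\,L(\langle g,f\rangle)\le\sqrt d\,L(f)$. Hence a bound on the mean absolute deviation of scalar interpolators extends to $\mathbb R^d$ with an extra factor $\sqrt{\pi d/2}$.

### Proof of Theorem 1

We first describe the training set for (a) and (b). Fix $k\ge1$ and even integers $n_0,\dots,n_k\ge2$. Consider a tree with leaves at height 0 and root at height $k+1$, in which each node of height $j+1$ has $n_j$ children. A node of height $j$ has $N_j=n_0\cdots n_{j-1}$ leaves below it, with $N_0=1$. Put
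$$w_0=1,\qquad w_j=2^{j-1}\ \ (j\ge1),\qquad W_j=\sum_{l<j}w_l,$$
so that $W_0=0$ and $W_j=2^{j-1}$ for $j\ge1$.

Take orthonormal vectors $e_v$, one for each non-root node $v$, and one further vector $e_*$. Place the root at the origin, and place a node $v$ of height $j$ with parent $v'$ at
$$p(v)=p(v')+\sqrt{w_j}\,e_v.$$
The set $X$ consists of the positions of the leaves. Each class consists of the leaves below half of the children of the root. Thus $\Delta^2=2W_{k+1}=2^{k+1}$.

Call $\chi:X\to\{\pm1\}$ *balanced at level $q$* if it is constant below every node of height $q$ and sums to zero below every node of height $q+1$. Write $\mathbb E_X$ for the average over $X$. We need the following lemma, which is proved after the theorem.

**Lemma 1.** *Let $0\le q\le k$ and let $\chi$ be balanced at level $q$. Every scalar $L$-Lipschitz radial interpolator $f$ on $X$ satisfies*
$$|\mathbb E_X\chi f|\le L\Big(2+6\sum_{j=1}^{q-1}\frac{2^{j/2}}{n_j}+2\sqrt{2^q/n_q}\Big).$$

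*Proof of (a).* Take $n_j=2^{\lfloor j/2\rfloor+1}$ for $j<k$, and $n_k=2^k$. The class sign is balanced at level $k$, and the bound of Lemma 1 is at most $6kL$. By (R1), $\Gamma(f)\le12k\,L(f)$.

We have $\log|X|\le k^2/4+2k\le(k/2+2)^2$. The choice $k=\lfloor2\sqrt{\log N}\rfloor-4$ gives $|X|\le N$ and $\Delta\ge2^{\sqrt{\log N}-2}$, which proves (a).

*Proof of (b).* Take $n_j=2^{j+1}$ for all $j$. The bound of Lemma 1 is then at most $11L$ at every level.

For scalar $f$, let $f_q(x)$ be the mean of $f$ over the leaves below the ancestor of $x$ of height $q$. Among the children of each node of height $q+1$, give the sign $+1$ to the half with the largest means and $-1$ to the others. The mean absolute deviation about the mean is at most twice that about a median, so
$$\mathbb E_X|f_q-f_{q+1}|\le2\,\mathbb E_X\chi f_q=2\,\mathbb E_X\chi f\le22L.$$
Summing over $q$ gives $\mathbb E_X|f-\mathbb E_Xf|\le22(k+1)L$.

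For vector-valued $f$, the equal class sizes and (R2) now give
$$\gamma(f)\le2\,\mathbb E_X\|f-\mathbb E_Xf\|\lesssim k\sqrt d\,L(f).$$
Here $\log|X|=(k+1)(k+2)/2$. The choice $k=\lfloor\sqrt{2\log N}\rfloor-2$ gives $|X|\le N$ and $\Delta\ge2^{\sqrt{(\log N)/2}-1}$, which proves (b).

*Proof of (c) and (d).* We use a different set. Let $n$ be large and even. A *cluster* with parameter $w$ consists of points $x_i=p+\sqrt w\,e_i$, $1\le i\le n$. The vectors $p,e_1,\dots,e_n$ of all clusters, together with one further vector $e_*$, are orthonormal.

Take one mixed cluster with $w=1/2$, having half of its points in each class. Next, let $w$ run through a geometric progression with ratio $1+1/\ln n$ from $(\ln n)/(4n)$ up to $\ln n$. For each such $w$, take two pure clusters, one of each class. Then $\Delta=1$ and $|X|\lesssim n\log^2n$, so we can have $|X|\le N$ with $n\gtrsim N/\log^2N$.

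Let $f=\sum_ic_ie^{-t\|\cdot-x_i\|^2}$ be scalar and $L$-Lipschitz. If $z\perp e_*$, then $f(z+e_*/\sqrt t)=f(z)/e$. Hence
$$|f(z)|\le2L/\sqrt t. \tag{7}$$
Fix a cluster, let $i$ range over its points, and put $a=e^{-tw}$. Orthogonality gives
$$f(x_i)=(1-a^2)c_i+af(p),\qquad \partial_{e_i}f(p)=2t\sqrt w\,a\,c_i, \tag{8}$$
$$f(p)-f(-p)=a(1-e^{-4t})\sum_ic_i. \tag{9}$$
Since $\|\nabla f(p)\|\le L$, (8) and the Cauchy–Schwarz inequality yield
$$\frac1n\sum_i|f(x_i)-af(p)|\le\frac{L\sinh(tw)}{t\sqrt{wn}}. \tag{10}$$

If $t\le1$, the right side of (10) is at most $L/\sqrt n$ on the mixed cluster. If $t\ge n$, then $|f|\le2L/\sqrt n$ on $X$ by (7). In both cases, (R1) and (R2) give $\Gamma\lesssim L/\sqrt n$ and $\gamma\lesssim L\sqrt{d/n}$ for vector-valued interpolators.

Now let $1\le t\le n$. For each $\beta\in\{1/2,1/4\}$, the progression contains a $w$ with $\beta\ln n\le tw\le\beta\ln n+1$. Consider the two pure clusters with this parameter.

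For $\beta=1/2$, equations (7)–(9) bound the absolute value of the mean of $f$ on each cluster by
$$5L/(na)+2La\lesssim L/\sqrt n.$$
So $\Gamma\lesssim L/\sqrt n$ by (R1).

For $\beta=1/4$, we have $t\sqrt w\ge\sqrt{tw}\ge1$. By (7) and (10), the mean of $|f|$ on each cluster is $\lesssim Ln^{-1/4}$. So $\gamma\lesssim\sqrt d\,Ln^{-1/4}$ by (R2). ∎

### Proof of Lemma 1

Let $\phi_x$ be the profile centered at $x\in X$, and define the averaged profile
$$\psi(u)=\frac1{|X|}\sum_{x\in X}\chi(x)\,\phi_x(\sqrt u).$$
For a node $v$ of height $j$ and $u\ge W_j$, put
$$z_v(u)=p(v)+\sqrt{u-W_j}\,e_*.$$
If the lowest common ancestor of $v$ and a leaf $x$ has height $l\ge j$, then
$$\|z_v(u)-x\|^2=u+2W_l-2W_j.$$

*Step 1: increments of $\psi$.* For $j\le q$, the sign $\chi(v)$ is well defined on nodes of height $j$. Let $A_j(u)$ be the average of $\chi(v)f(z_v(u))$ over these nodes.

Fix a leaf $x$ and its ancestor of height $l\ge j$. The signs of the nodes of height $j$ below this ancestor sum to $\chi(x)N_l/N_j$ if $l\le q$, and to zero otherwise. Summation by parts gives
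$$A_j(u)=\sum_{l=j}^qN_l\big[\psi(u+2W_l-2W_j)-\psi(u+2W_{l+1}-2W_j)\big]. \tag{11}$$
With $A_{q+1}=0$, it follows that
$$A_j(u)-A_{j+1}(u+2w_j)=N_j\,[\psi(u)-\psi(u+2w_j)].$$
The left side is the average of $\chi(v)[f(z_v(u))-f(z_{v'}(u+2w_j))]$, where $v'$ is the parent of $v$. For $j=q$ this uses the balance of $\chi$.

The two arguments of $f$ differ by $\sqrt{w_j}$ along $e_v$ and by at most $\sqrt{w_j}$ along $e_*$. Therefore
$$|\psi(u)-\psi(u+2w_j)|\le L\sqrt{2w_j}/N_j\qquad(u\ge W_j,\ 0\le j\le q). \tag{12}$$

*Step 2: flatness at large distances.* For a node $v$ of height $q+1$, define the unit vector
$$\theta_v=n_q^{-1/2}\sum_{v''\text{ child of }v}\chi(v'')\,e_{v''},$$
and put $\tau=\sqrt{w_q/n_q}$. Then $\theta_v\perp z_v(b)$ for every $b\ge W_{q+1}$. The product $\langle\theta_v,x\rangle$ equals $\tau\chi(x)$ for leaves below $v$ and vanishes for all other leaves.

Consequently, the average over $v$ of $f(z_v(b)+s\theta_v)-f(z_v(b)-s\theta_v)$ equals
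$$N_{q+1}\big[\psi(b+s^2-2s\tau)-\psi(b+s^2+2s\tau)\big],$$
and its absolute value is at most $2sL$. Given $u\ge W_{q+1}$ and $0<s\le2\tau$, we may take $b=u+2s\tau-s^2$. This gives $|\psi(u)-\psi(u+4s\tau)|\le2sL/N_{q+1}$. Hence
$$\psi\text{ is }\frac{L}{2\tau N_{q+1}}\text{-Lipschitz on }[W_{q+1},\infty). \tag{13}$$

*Step 3: summation.* By (11),
$$\mathbb E_X\chi f=A_0(0)=\sum_{l=0}^qN_l\,[\psi(2W_l)-\psi(2W_{l+1})].$$
By (12), the term $l=0$ is at most $\sqrt2L$ in absolute value.

For $l\ge1$, both arguments are at least $2W_l=W_{l+1}$. Apply (12) to each of them with $j=l+1,\dots,q$ in turn. The resulting arguments are at least $W_{q+1}$ and still differ by $2w_l$, so (13) applies. The $l$-th term is thus bounded in absolute value by
$$2LN_l\sum_{j=l+1}^q\frac{2^{j/2}}{N_j}+\frac{LN_lw_l}{\tau N_{q+1}}.$$
Since $\sum_{l<j}N_l\le2N_{j-1}$, the first parts sum to at most $4\sqrt2\,L\sum_{j=1}^{q-1}2^{j/2}/n_j$. The second parts sum to at most $2Lw_q/(\tau n_q)=2L\sqrt{w_q/n_q}$, and $w_q\le 2^q$. ∎

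### Proof of Theorem 2

*Construction.* Put $\rho=3/2$ and $w_j=\rho^j-\rho^{j-1}$. Let $G=(\mathbb F_2^{2k})^k$ and $N=|G|$. Write $g=(g_1,\dots,g_k)$, with $g_i=0$ for $i>k$. Let $G_j$ be the subgroup on which $g_i=0$ for all $i>j$, and let $N_j=|G_j|=4^{kj}$. The *level* of $g$ is the least $l$ with $g\in G_l$.

For $p=1400k$, there is a linear map $E:\mathbb F_2^{10k}\to\mathbb F_2^p$ that sends every nonzero vector to a word of weight at least $0.45p$. This is the Gilbert–Varshamov argument: by Hoeffding's inequality, a random linear map fails with probability at most $2^{10k}e^{-p/200}<1$.

Let $\chi(g)=\chi(g_k)$ be a nontrivial character, chosen below. The sample $x(g)$ has class $\chi(g)$ and consists of:

- the $k$ blocks $\sqrt{w_j/p}\,(-1)^{E(g_j,\dots,g_{j+4})}\in\mathbb R^p$;
- a label coordinate equal to $\chi(g)$;
- a spare coordinate equal to 0.

If $g$ has level $l$, each block $i$ with $\max(0,l-5)<i\le l$ contributes at least $1.8w_i$ to $\|x(g)-x(0)\|^2$. Distances are invariant under translation in $G$, and $1.8(1-\rho^{-5})>\rho$. Hence $\Delta^2\ge\rho^{k+1}$.

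For $0\le j<k$ and $\rho^j\le u\le\rho^k$, obtain $z_j(u)$ from $x(0)$ by setting the first $j$ blocks to zero and the spare coordinate to $\sqrt{u+1-\rho^j}$. The squared distance from $z_j(u)$ to $x(g)$ is at most $5\rho^k$, and it equals $u$ for $g\in G_j$. If $g$ has level $l>j$, then even without the label coordinate it is at least
$$u+1.8\big(\rho^l-\rho^{\max(j,\,l-5)}\big)\ge\rho^l. \tag{14}$$
Put $z=z_0(\rho^6)$, and let $D(g)$ be $\|z-x(g)\|^2$ with the label coordinate omitted. The left side of (14) shows that $D(g)\ge\rho^{l+1}$ for $g$ of level $l\ge1$, and $D(0)=\rho^6\ge\rho$.

The function $D$ does not depend on $\chi$. Define
$$S_\chi(u)=\sum_{g:\,g_k\ne0}\chi(g)\,\mathbf 1[D(g)>u].$$
Parseval's identity on $\mathbb F_2^{2k}$ gives $\sum_\chi S_\chi(u)^2\le N^2$. By averaging, we can fix a nontrivial $\chi$ with
$$\int_{\rho^k}^{5\rho^k}|S_\chi(u)|\,du\le\frac{4\rho^kN}{\sqrt{4^k-1}}\le2N. \tag{15}$$

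*Symmetrization.* By (R1), it suffices to consider a scalar $L$-Lipschitz radial interpolator $f$ whose values on the class $+1$ exceed those on the class $-1$ by $\Gamma$. Let $T_g$ be the diagonal sign matrix that fixes the spare axis and satisfies $T_gx(g')=x(g+g')$. Then
$$F(x):=\frac1N\sum_g\chi(g)f(T_gx)=\sum_g\chi(g)\,\psi(\|x-x(g)\|^2),$$
where $\psi(u)=\frac1N\sum_g\chi(g)\phi_g(\sqrt u)$. The function $F$ is $L$-Lipschitz, vanishes on the spare axis, and satisfies $F(x(0))\ge\Gamma/2$. Subtracting a constant from $\psi$ leaves $F$ unchanged, so assume $\psi(\rho^k)=0$.

*Bounds on $\psi$.* Let $u\ge\rho^k$ and $0<s\le2$. Consider the point with zero blocks, label coordinate $s$, and squared spare coordinate $u-\rho^k+1-(s-1)^2$. There we have $F=\frac N2[\psi(u)-\psi(u+4s)]$ and $|F|\le Ls$. So $\psi$ is $L/(2N)$-Lipschitz on $[\rho^k,\infty)$.

Let $\beta_j=N_j\sup_{[\rho^j,\,5\rho^k]}|\psi|$. Then $\beta_k\le2L\rho^k$. Since $|F(z_j(u))|\le L\rho^{k/2}$, (14) gives
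$$\beta_j\le2L\rho^k+\sum_{l>j}\beta_l.$$
By downward induction, $\sum_{l\ge1}\beta_l\le2^k\cdot2L\rho^k=2L\cdot3^k$.

*Evaluation at $z$.* The terms of $F(z)$ with $g_k=0$ have total absolute value at most
$$\sum_{l<k}N_l\,\beta_{l+1}/N_{l+1}\le2L(3/4)^k\le L.$$
In the remaining terms, omitting the label coordinate changes $N/2$ arguments by 4, and hence changes the sum by at most $L$. By (15), what is left satisfies
$$\Big|\sum_{g_k\ne0}\chi(g)\psi(D(g))\Big|=\Big|\int_{\rho^k}^{5\rho^k}\psi'(u)S_\chi(u)\,du\Big|\le L.$$
Thus $|F(z)|\le3L$. Since $\|z-x(0)\|=\rho^3<4$, we obtain $\Gamma\le14L$. ∎

### Proof of Proposition 1

For samples $i,j$ of one class, follow the chain $y_i^{(1)},y_l^{(1)},y_l^{(2)},y_j^{(2)},y_j^{(1)}$. It shows that each embedded class in modality 1 has diameter at most $D=2R_\delta+2\eta$.

Let $b,b'$ lie in the convex hulls of two classes. They are the means of independent random points $Y,Y'$ of these embedded classes, each of variance at most $D^2/2$. By (P3),
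$$\gamma^2\le\mathbb E\|Y-Y'\|^2\le\|b-b'\|^2+D^2.$$
Hence $\|b-b'\|\ge\gamma-D\ge6L\delta$ by (1). ∎

### Proof of Corollary 1

For (i), let $f^{(2)}$ be the identity. Let $f^{(1)}$ be the distance to the support of the class tagged 0, truncated at $\Delta$. Then $L=1$ and $\eta=R_\delta=0$. Condition (1) holds with $\delta=\Delta/7$, a small $\epsilon$, and $\gamma$ slightly below $\Delta$. Since $\sqrt2r<\delta$, every $\delta$-ball centered in the support contains all $J$ points above some $x$. So $\eta_{m,\delta}\ge2/|X|$.

For (ii), the modalities are linked, so $\Gamma(f^{(1)})\ge6L\delta$. For $z$ in the original space, $\|z-x-re'_s\|^2=\|z-x\|^2+r^2$. The restriction of $f^{(1)}$ to that space is therefore a radial interpolator on $X$.

Its value at each $x\in X$ is within $Lr$ of an embedded training sample of the same class. Its linear margin is thus at least $6L\delta-2Lr$. By the choice of $\kappa$, this margin is at most $Lr$. Hence $\delta\le r/2$. A $\delta$-ball centered in the support then meets only one value of $s$, so $\eta_{m,\delta}\le1/J$. ∎

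### Proof of Theorem 3

Write $K_t(x,y)=e^{-t\|x-y\|^2}$. For a nonzero vector $c\ge0$, put
$$B_t=\max_{j:\,c_j>0}\sum_ic_iK_t(x_j,x_i).$$
We use two lemmas, which are proved afterwards.

**Lemma 2.** *For every $z\in H$ and every unit vector $\xi$,*
$$\sum_ic_iK_t(z,x_i)\le B_{t/2},\qquad \sum_ic_i\,|\partial_\xi K_t(z,x_i)|\le2\sqrt t\,B_{t/2}.$$

**Lemma 3.** *Let $S=\sup_z\sum_ic_iK_{2t}(z,x_i)$, and let $g_1,\dots,g_N$ be independent standard Gaussian variables. Then*
$$\mathbb E\,L\Big(\sum_ig_i\sqrt{c_i}\,K_t(\cdot,x_i)\Big)\lesssim\sqrt{tS}\,\log^3N.$$

In both constructions, $\Phi$ has nonnegative entries and a constant diagonal $\Phi_0\ge1$. So (4) has a minimizer, and the optimality conditions read
$$(\Phi c)_j\ge1\ \text{ for all }j,\qquad(\Phi c)_j=1\ \text{ if }c_j>0. \tag{16}$$
Hence $c_j\le1/\Phi_0\le1$ and $c^T\Phi c=\sum_jc_j\le N$.

For samples of different classes, $\Phi_{ij}\le\Phi_0/(4N)$. Therefore the other classes together contribute at most $1/4$ to $(\Phi c)_j$, and the class of $x_j$ contributes at least $3/4$. In particular, the unit vector $(e_m-e_{m'})/\sqrt2$ separates classes $m$ and $m'$ under (5), which gives $\Gamma(f)\ge1/\sqrt2$.

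*Proof of (a).* For $j\ge1$, we have $\phi(r)\ge a_{j-1}e^{-t_jr^2/2}$, so (16) gives $B_{t_j/2}\le1/a_{j-1}$. By Lemma 2 and (3), the $j$-th Gaussian component of $f$ is $2\sqrt{t_k}$-Lipschitz.

The choice of $k$ ensures $a_0=2^{-k(k-1)/4}\le1/N$. Since $B_{t_0/2}\le N$, the same bound holds for $j=0$. Thus
$$L(f)\le2(k+1)\,2^{k/2}\sqrt{\ln(4N)}\lesssim2^{\sqrt{\log N}}\log N.$$

*Proof of (c).* Before the projection $P$, the squared RKHS norms of the $M$ coordinates of $f$ sum to at most $c^T\Phi c\le N$. The Gaussian feature map is $\sqrt{2t_0}$-Lipschitz, because $2-2e^{-t_0r^2}\le2t_0r^2$. So $L(f)\le\sqrt{2t_0N}$.

*Proof of (b) and (d).* Let $h$ be one coordinate of (6), and let $x_i,x_j$ have different classes. In the variance of $h(x_i)-h(x_j)$, keep only the centers from the class of $x_i$. The triangle inequality shows that the standard deviation is at least $\sqrt{3/4}-\sqrt{1/4}>1/3$.

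So $|h(x_i)-h(x_j)|\le1/5$ with probability less than $1/2$. The $d$ coordinates are independent, and therefore $\gamma(f)\ge1/5$ except with probability $\binom N22^{-d}\le1/2$. By Markov's inequality, $L(f)\le4d\,\mathbb E\,L(h)$ except with probability $1/4$. It remains to bound $\mathbb E\,L(h)$.

In (b), let $S_j$ be the quantity $S$ of Lemma 3 for $t=t_j$. For $j\ge1$, we have $\phi(r)^2\ge a_{j-1}^2e^{-t_jr^2}$. Lemma 2 and (16) then give $S_j\le B_{t_j}\le a_{j-1}^{-2}$. Moreover, $S_0\le N$ and $a_0\le N^{-1/2}$. By Lemma 3 and (3),
$$\mathbb E\,L(h)\lesssim(k+1)\sqrt{t_k}\,\log^3N\lesssim2^{\sqrt{(\log N)/2}}\log^4N.$$

In (d), $\Phi$ is the Gram matrix of $K_{2t_0}$. The Cauchy–Schwarz inequality in its RKHS gives $S\le(c^T\Phi c)^{1/2}\le\sqrt N$. By Lemma 3, $\mathbb E\,L(h)\lesssim N^{1/4}\log^4N$. ∎

### Proof of Lemma 2

Translate so that $z=0$. Let $I$ be any nonempty set of indices with $c_i>0$, and put
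$$U=\sum_{i\in I}c_ie^{-t\|x_i\|^2},\qquad \pi_i=\frac{c_ie^{-t\|x_i\|^2}}U,\qquad \mu=\sum_{i\in I}\pi_ix_i.$$
We have $\sum_{i,j\in I}\pi_i\pi_j\|x_i-x_j\|^2=2\sum_{i\in I}\pi_i\|x_i\|^2-2\|\mu\|^2$. Jensen's inequality therefore gives
$$B_{t/2}\ge\sum_{j\in I}\pi_j\sum_{i\in I}c_iK_{t/2}(x_j,x_i)=U\sum_{i,j\in I}\pi_i\pi_j\,e^{t\|x_i\|^2-\frac t2\|x_i-x_j\|^2}\ge Ue^{t\|\mu\|^2}.$$
Taking $I$ to be the whole support proves the first claim.

For the second claim, split the support into two sets according to the sign of $\langle\xi,x_i\rangle$. Each nonempty set contributes
$$2tU|\langle\xi,\mu\rangle|\le2t\|\mu\|e^{-t\|\mu\|^2}B_{t/2}\le\sqrt{2t/e}\,B_{t/2}\le\sqrt t\,B_{t/2}.$$
Adding the two contributions completes the proof. ∎

### Proof of Lemma 3

We use two standard results, in which $g$ is a standard Gaussian vector.

- *Dual Sudakov inequality* [13, Sec. 3.3]. For any seminorm $\|\cdot\|_*$ on a Euclidean space, the unit ball is covered by $\exp\big(O((\mathbb E\|g\|_*/\varepsilon)^2)\big)$ sets of $\|\cdot\|_*$-diameter at most $\varepsilon$.
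- *Dudley's bound* [14, Ch. 5]. If $T\subset\mathbb R^N$ has Euclidean covering numbers $\mathcal N(T,r)$, then for every $\alpha>0$,
$$\mathbb E\sup_{v\in T}\langle g,v\rangle\lesssim\alpha\sqrt N+\int_\alpha^\infty\sqrt{\ln\mathcal N(T,r)}\,dr.$$

By rescaling, assume $t=S=1$, so that $c_i\le1$. The Lipschitz constant in question is the supremum of $\langle g,v(z,\xi)\rangle$ over $z\in H$ and $\|\xi\|\le1$, where
$$v_i(z,\xi)=2\sqrt{c_i}\,\langle x_i-z,\xi\rangle\,e^{-\|x_i-z\|^2}.$$

*Truncation.* Put $R=2\sqrt{\ln(2N)}$. If $\|x_i-z\|>R$, then $|v_i|\le N^{-2}$. If no sample is within distance $R$ of $z$, replace $v$ by 0. Otherwise choose such a sample $x_a$, and set to zero the coordinates outside
$$I_a=\{i:\|x_i-x_a\|\le2R\}.$$
This changes the expected supremum by at most 1. Let $T$ be the set of truncated vectors. It contains 0 and, since $S=1$, lies in the ball of radius $6R$.

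*Covering.* Fix $a$, move the origin to $x_a$, and let $0<\varepsilon\le1$. Put $\|y\|_*=\max_{i\in I_a}|\langle x_i,y\rangle|$. Consider two pairs $(z,\xi)$ and $(z',\xi')$ assigned to $a$, for which the four numbers
$$\|z-z'\|_*,\qquad\|\xi-\xi'\|_*,\qquad\big|\|z\|^2-\|z'\|^2\big|,\qquad|\langle z,\xi\rangle-\langle z',\xi'\rangle|$$
are at most $\varepsilon$. For $i\in I_a$, the two exponents differ by at most $3\varepsilon$. The two linear factors are bounded by $3R$ and differ by at most $2\varepsilon$. Hence
$$|v_i-v_i'|\lesssim R\varepsilon\sqrt{c_i}\,e^{-\|x_i-z\|^2},$$
and the truncated vectors are at distance $O(R\varepsilon)$.

The seminorm depends only on the projection onto the span of the samples, where $\mathbb E\|g\|_*\le2R\sqrt{2\ln(2N)}\lesssim R^2$. Apply the dual Sudakov inequality to $\|z\|\le R$ and to $\|\xi\|\le1$, discretize the two scalars, and take the union over $a$. This covers $T$ by $\exp(O(R^6/\varepsilon^2))$ sets of diameter $O(R\varepsilon)$.

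Thus $\sqrt{\ln\mathcal N(T,r)}\lesssim R^4/r$ for $0<r\le6R$. Dudley's bound with $\alpha=N^{-1/2}$ gives an expected supremum $\lesssim R^4\log N\lesssim\log^3N$. ∎
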